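\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\vb}{\boldsymbol}
\newcommand{\ms}{\mathsf}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\GL}{GL}

\begin{document}

\title[The rank and Galois group of the $\ast$-inverses]{Tridiagonalizing the time-ordered exponential: The rank and Galois group of the $\ast$-inverses}
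\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\ast$-Lanczos algorithm of Giscard and Pozza tridiagonalizes an $N\times N$ system $\vb y'=\ms A(t)\vb y$ at the price of one $\ast$-inversion per step, and each $\ast$-inverse comes from another linear differential equation. We ask whether these equations are easier than the original system. Let $N\geq3$. If $\ms A$ is smooth and the ordinary Lanczos process breaks down at no time $t$, we prove that the coefficients and $\ast$-inverses of step $n$ are separable with $O(nN)$ terms. Our bounds for the off-diagonal coefficients and their $\ast$-inverses are attained by generic polynomial matrices of degree $m\geq N-2$. For generic polynomial matrices of any degree $m\geq1$, the differential Galois group of the functions produced by the algorithm is, modulo its unipotent radical, a product of $N$ general linear groups of explicit sizes. For these matrices the algorithm can thus be run by quadratures only when $N=3$, and for $N\geq4$, $m\geq N-2$ it needs an equation of order $N^2-3N+1$. Finally, for every polynomial matrix whose leading coefficient causes no breakdown, adjoining all these functions leaves the Galois group of the original system unchanged.
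\end{abstract}
\maketitle

\section{Introduction: $\ast$-Inverses and Their Differential Equations}

\subsection{Context}
Let $\ms A(t)$ be a complex $N\times N$ matrix, $N\geq 3$, depending smoothly on $t$ in an open interval $I$. Its time-ordered exponential $\ms U(t',t)$ is the propagator of
\begin{equation}\label{eq:system}
\vb y'=\ms A(t)\,\vb y .
\end{equation}
Given constant vectors with $\vb w^H\vb v=1$, Giscard and Pozza \cite{GP1} compute $\vb w^H\ms U\vb v$ by bringing \eqref{eq:system} to tridiagonal form with respect to a non-commutative product $\ast$. Step $n$ of their algorithm inverts a function $\beta_n(t',t)$ for this product. In \cite{GP2} they obtained the $\ast$-inverse of a separable function $\sum_i a_i(t')b_i(t)$ from a linear differential equation, whose order is governed by the number of terms in the sum.

One differential equation is thus exchanged for a sequence of others. We ask which equations these are. What are their orders? Can they be solved by quadratures? Do their solutions bring us closer to those of \eqref{eq:system}? We first fix the notation needed to state the answers.

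\subsection{$\ast$-Product and rank}\label{sec:product}
Let $\Theta$ be the Heaviside function. The distributions
\[
f=\tilde f(t',t)\,\Theta(t'-t)+\sum_{j=0}^k f_j(t')\,\delta^{(j)}(t'-t)
\]
with smooth coefficients form an associative algebra with unit $1_\ast=\delta$ under the product $(f\ast g)(t',t)=\int f(t',\tau)g(\tau,t)\,\mathrm d\tau$; see \cite{GP3,RBG}. We call $\tilde f$ the \emph{kernel} of $f$, and write $\tilde f^{(i,j)}$ for its derivative of order $i$ in $t'$ and $j$ in $t$. A function $a$ of one variable is identified with $a\delta$, and we put $\partial:=\delta'$. Then $\Theta=\partial^{\ast-1}$, and the elements with zero kernel are the differential operators. We usually omit the sign $\ast$. For instance, $a\Theta b$ has kernel $a(t')b(t)$, and $f^{-1}$ means $f^{\ast-1}$.

Repeated integration by parts gives the \emph{expansion}
\[
f\sim\sum_{j}f_j\,\partial^j+\sum_{j\geq0}(-1)^j\tilde f^{(0,j)}(t,t)\,\partial^{-j-1},
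\]
which is a homomorphism into the algebra of formal pseudodifferential operators. The \emph{order} of $f$ is that of its expansion. It is negative exactly when $f$ has no Dirac terms. If it is at most $-k-1$, then $(-1)^j\tilde f^{(i,j)}(t,t)$ vanishes for $i+j<k$ and equals the coefficient of $\partial^{-k-1}$ for $i+j=k$. If a matrix $\ms H(t)$ is invertible for all $t$ and $\ms F$ has negative order, the Neumann series shows that $\ms H+\ms F$ is $\ast$-invertible, with inverse $\ms H^{-1}$ plus a term of negative order.

The \emph{rank} $\rk\ms F$ of a matrix of such distributions is the least $r$ such that $\tilde{\ms F}(t',t)=\ms X(t')\ms Y(t)$ for $t'\geq t$, where $\ms X,\ms Y$ are smooth and $\ms X$ has $r$ columns. Finite rank means that the kernel is separable. Passing to a submatrix does not increase the rank, and
\begin{equation}\label{eq:subadd}
\rk(\ms F_1+\ms F_2)\leq\rk\ms F_1+\rk\ms F_2,\qquad \rk(\ms F_1\ms F_2)\leq\rk\ms F_1+\rk\ms F_2 .
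\end{equation}
Indeed, multiplication by a differential operator changes only one of the two factors of a kernel. Moreover $\Theta\,\ms Y_1\ms X_2\,\Theta=\Phi\Theta-\Theta\Phi$ if $\Phi'=\ms Y_1\ms X_2$.

\subsection{$\ast$-Lanczos algorithm}
Starting from $\vb v_0=\vb v$, $\vb w_0=\vb w$ and $\vb v_{-1}=\vb w_{-1}=0$, the algorithm of \cite{GP1} computes
\begin{equation}\label{eq:lanczos}
\begin{aligned}
\alpha_n&=\vb w_n^H\ms A\Theta\,\vb v_n,&
\vb w_{n+1}^H&=\vb w_n^H\ms A\Theta-\alpha_n\vb w_n^H-\beta_n\vb w_{n-1}^H,\\
\beta_{n+1}&=\vb w_{n+1}^H\ms A\Theta\,\vb v_n,&
\vb v_{n+1}&=(\ms A\Theta\,\vb v_n-\vb v_n\alpha_n-\vb v_{n-1})\,\beta_{n+1}^{-1}.
\end{aligned}
\end{equation}
The output is the tridiagonal matrix with diagonal $\alpha_0,\dots,\alpha_{N-1}$, subdiagonal $\beta_1,\dots,\beta_{N-1}$ and superdiagonal $1_\ast$. Its $\ast$-resolvent gives $\vb w^H\ms U\vb v$. If $\beta_1,\dots,\beta_{n-1}$ are invertible, then by \cite[\S2.2]{GP1}
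\begin{equation}\label{eq:biorth}
\vb w_i^H\vb v_j=\delta_{ij}1_\ast\qquad(0\leq i\leq n,\ 0\leq j\leq n-1).
\end{equation}

After a constant change of basis we may assume, as we do throughout, that $\vb v=\vb w=\vb e_1$. Put $M:=N-1$ and, for $1\leq n\leq M$,
\[
\ms A=\begin{bmatrix}a&\vb c\\ \vb b&\ms D\end{bmatrix},\qquad
\ms H_n:=\big(\vb c\,\ms D^{i+j}\vb b\big)_{0\leq i,j<n},\qquad \Delta_n:=\det\ms H_n ,
\]
where $\ms D$ is $M\times M$. A unitriangular change of Krylov bases shows that $\Delta_n=\det(\vb w^H\ms A^{i+j}\vb v)_{0\leq i,j\leq n}$. Our standing assumption,
\begin{equation}\label{eq:nobreak}
\Delta_1(t)\cdots\Delta_M(t)\neq0\quad\text{for all }t\in I,
\end{equation}
therefore says that the ordinary Lanczos process for $\ms A(t)$ never breaks down.

The application of \cite{GP2} to the algorithm rests on the conjecture that the $\alpha_n$ and $\beta_n$ have no Dirac terms and have smooth separable kernels. Under \eqref{eq:nobreak}, Theorem~2.1 of \cite{GP3} proves this except for separability. Invertibility in the whole algebra is studied in \cite{RBG}. In other fields, the inversion of time-varying linear systems goes back to Silverman \cite{Sil}; see \cite{BIW} for an algebraic treatment. Over a differential field, the rank corresponds to the singular degree of Carpentier, De Sole and Kac, who prove \eqref{eq:subadd} in that setting \cite{CDK}. Applying such general inequalities to \eqref{eq:lanczos} step by step gives only bounds exponential in $n$. We know of no earlier result on the actual ranks of the $\ast$-Lanczos coefficients, or on their Galois theory.

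We proceed as follows. In \S\ref{sec:rank} we show that step $n$ is controlled by one explicit linear system, with a solution space of dimension
\[
d_n:=(2n-1)M-n^2 .
\]
This gives separability under \eqref{eq:nobreak}, with rank bounds (Theorem~\ref{thm:rank}). Those for $\beta_n$ and $\beta_n^{\ast-1}$ are attained by generic polynomial matrices of degree at least $N-2$ (Theorem~\ref{thm:sharp}). In \S\ref{sec:galois} we prove our main result, Theorem~\ref{thm:galois}. It gives the Galois group, modulo its unipotent radical, for generic polynomial matrices of every positive degree. In \S\ref{sec:relation} we show that, for polynomial matrices whose leading coefficient causes no breakdown, the tridiagonalization does not reduce the Galois group of \eqref{eq:system}.

\section{Separability and rank of the $\ast$-Lanczos coefficients}\label{sec:rank}

\subsection{$\ast$-inverses of linear systems}
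The following lemma is a version of the classical inversion procedure of control theory \cite{Sil,BIW}, with weights on both rows and columns. We shall use the objects built in its proof again.

\begin{lemma}\label{lem:inv}
Let $\ms S,\ms B,\ms C$ be smooth matrices on $I$ of sizes $r\times r$, $r\times n$ and $n\times r$, and put
\[
\ms K:=\ms C(\partial-\ms S)^{-1}\ms B,\qquad \ms P:=\begin{bmatrix}\partial-\ms S&-\ms B\\ \ms C&0\end{bmatrix}.
\]
Suppose that there are integers $p_i,q_j\geq0$ such that $\ms K_{ij}=\ms H_{ij}\Theta^{p_i+q_j+1}$ plus terms of lower order, where $\ms H(t)$ is invertible for all $t\in I$. Then $\ms K$ and $\ms P$ are $\ast$-invertible. The space $Z$ of smooth solutions of
\begin{equation}\label{eq:zero}
\vb x'=\ms S\vb x+\ms B\vb u,\qquad \ms C\vb x=0
\end{equation}
has dimension $d=r-\sum_i(p_i+q_i+1)$, and $\rk\ms K^{-1}\leq\rk\ms P^{-1}\leq d$.
\end{lemma}

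\begin{proof}
The matrix $\diag(\partial^{p_i+1})\,\ms K\,\diag(\partial^{q_j})-\ms H$ has negative order. Hence
\begin{equation}\label{eq:Kinv}
\ms K^{-1}=\diag(\partial^{q_j})\,\big(\ms H^{-1}+\text{negative order}\big)\,\diag(\partial^{p_i+1})
\end{equation}
exists. As $\ms K$ is the Schur complement of $\partial-\ms S$ in $\ms P$, the inverse $\ms P^{-1}$ exists too, and $\ms K^{-1}$ is its lower right block.

Let $C_{i,0}$ be the rows of $\ms C$ and $B_{j,0}$ the columns of $\ms B$. Define
\[
C_{i,k+1}:=C_{i,k}'+C_{i,k}\ms S,\qquad B_{j,l+1}:=\ms SB_{j,l}-B_{j,l}' .
\]
If $\Phi$ is a fundamental matrix of $\ms S$, then $\tilde{\ms K}=\ms C(t')\Phi(t')\Phi(t)^{-1}\ms B(t)$. Therefore
\begin{equation}\label{eq:markov}
C_{i,k}B_{j,l}=(-1)^l\,\tilde{\ms K}_{ij}^{(k,l)}(t,t),
\end{equation}
which is $0$ for $k+l<p_i+q_j$ and is $\ms H_{ij}$ for $k+l=p_i+q_j$. Let $\hat{\ms B}$ have columns $B_{j,q_j}$, let $\hat{\ms C}$ have rows $C_{i,p_i+1}$, and put
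\begin{equation}\label{eq:Shat}
\hat{\ms S}:=\ms S-\hat{\ms B}\,\ms H^{-1}\hat{\ms C}.
\end{equation}
Let $\hat Z$ be the $r$-dimensional solution space of $\vb\xi'=\hat{\ms S}\vb\xi$.

Consider a pair $(\vb\xi,\vb\eta)$ with $\vb\xi'=\ms S\vb\xi+\hat{\ms B}\vb\eta$. By \eqref{eq:markov},
\[
(C_{i,0}\vb\xi)^{(k)}=C_{i,k}\vb\xi\quad(k\leq p_i),\qquad (C_{i,0}\vb\xi)^{(p_i+1)}=(\hat{\ms C}\vb\xi+\ms H\vb\eta)_i .
\]
So, through $\vb\eta=-\ms H^{-1}\hat{\ms C}\vb\xi$, the space $\hat Z$ consists of the pairs for which each $C_{i,0}\vb\xi$ is a polynomial of degree at most $p_i$.

The rows $C_{i,k}(t_0)$, $k\leq p_i$, are linearly independent for any $t_0$. To see this, multiply a relation $\sum_{i,e}a_{i,e}C_{i,p_i-e}(t_0)=0$ by $B_{j,q_j+e}(t_0)$ for $e=0,1,\dots$ in turn; each time we get $\sum_ia_{i,e}\ms H_{ij}(t_0)=0$ for all $j$. Thus $\vb\xi\mapsto\ms C\vb\xi$ gives an exact sequence
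\begin{equation}\label{eq:seq1}
0\to\hat Z^0\to\hat Z\to\textstyle\bigoplus_i\C[t]_{\leq p_i}\to0,
\end{equation}
which defines $\hat Z^0$.

Next, for arbitrary smooth $\vb\xi,\vb\eta$ set
\[
u_j:=\eta_j^{(q_j)},\qquad \vb x:=\vb\xi+\sum_j\sum_{l<q_j}B_{j,l}\,\eta_j^{(q_j-1-l)} .
\]
A telescoping sum gives $\vb x'-\ms S\vb x-\ms B\vb u=\vb\xi'-\ms S\vb\xi-\hat{\ms B}\vb\eta$, and \eqref{eq:markov} gives $\ms C\vb x=\ms C\vb\xi$. Every $(\vb x,\vb u)$ arises in this way, with $\eta_j$ determined up to a polynomial of degree less than $q_j$. Hence we have a second exact sequence
\begin{equation}\label{eq:seq2}
0\to\textstyle\bigoplus_j\C[t]_{<q_j}\to\hat Z^0\to Z\to0,
\end{equation}
and $\dim Z=d$. The construction commutes with restriction, so solutions of \eqref{eq:zero} on a subinterval extend uniquely to $I$.

For fixed $t$, the columns of the kernel of $\ms P^{-1}$ solve \eqref{eq:zero} on $t'>t$. That kernel is therefore $\ms X(t')\ms Y(t)$, where the columns of $\ms X$ form a basis of $Z$. Near any $t_0$, the matrix $\ms Y(t)$ is a fixed linear function of the values of the kernel at finitely many points $t'>t_0$, so it is smooth.
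\end{proof}

\subsection{Smooth matrices}
We apply the lemma to the Hankel matrix
\[
\ms K_n:=(\mu_{i+j})_{0\leq i,j<n},\qquad \mu_k:=\vb c\,\Theta(\ms D\Theta)^k\vb b .
\]
Let $\ms P_n$ be the operator of the system
\begin{equation}\label{eq:Pn}
\vb x_k'-\ms D\vb x_{k-1}-\vb b\,u_{-k}=\vb f_k\quad(|k|<n),\qquad \vb c\,\vb x_i=g_i\quad(0\leq i<n).
\end{equation}
The unknowns are $2n-1$ vectors $\vb x_k$ of size $M$ and scalars $u_0,\dots,u_{n-1}$. By convention, $\vb x_{-n}=0$ and $u_j=0$ for $j<0$. If all $\vb f_k$ vanish, $\ast$-inversion of the first equations gives
\begin{equation}\label{eq:xi}
\vb x_i=\sum_j\Theta(\ms D\Theta)^{i+j}\vb b\,u_j\quad(0\le i<n),\qquad \vb g=\ms K_n\vb u .
\end{equation}
The leading term of $\mu_k$ is $\vb c\,\ms D^k\vb b\,\Theta^{k+1}$. So Lemma~\ref{lem:inv} applies with $\ms K=\ms K_n$, $\ms H=\ms H_n$ and $p_i=q_i=i$. We write $Z_n$, $\hat Z_n$ and $\hat{\ms S}_n$ for the resulting objects. We have $\dim Z_n=d_n$ and $\rk\ms P_n^{-1}\leq d_n$.

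Three blocks of $\ms P_n^{-1}$ will be needed. They are defined by
\[
\vb x_{n-1}=\ms Y_n\vb f_{n-1}+\ms X_n\,g_{n-1}+\ms X_n^-g_{n-2}+\text{terms in the other }\vb f_k,g_i ,
\]
with $\ms X_1^-:=0$ and $\ms X_0:=0$. Let $G_n$ be the Schur complement of $\ms K_{n-1}$ in $\ms K_n$, with $G_1=\mu_0$. It is invertible, and $G_n^{-1}$ is the last diagonal entry of $\ms K_n^{-1}$. Identity \eqref{eq:G} below is the usual expression of recurrence coefficients by Hankel quasideterminants \cite{GGRW}.

\begin{proposition}\label{prop:formulas}
Under \eqref{eq:nobreak}, the coefficients $\beta_1,\dots,\beta_M$ are $\ast$-invertible, and
\begin{align}
\beta_n\cdots\beta_1&=G_n\Theta&&(1\leq n\leq M),\label{eq:G}\\
\alpha_n&=\vb c\,\Theta\ms D\,(\ms X_n-\ms X_{n-1})&&(1\leq n\leq M),\label{eq:alpha}\\
\beta_{n+1}&=\vb c\,\Theta\ms D\begin{bmatrix}\ms Y_n&\ms X_n^-\end{bmatrix}\begin{bmatrix}\ms D\ms X_n\\-1_\ast\end{bmatrix}&&(1\leq n<M).\label{eq:beta}
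\end{align}
\end{proposition}

\begin{proof}
We have $\beta_1=\mu_0\Theta$. Let $n\geq2$ and suppose that $\beta_1,\dots,\beta_{n-1}$ are invertible. By \eqref{eq:biorth}, the first components of $\vb w_1^H,\dots,\vb w_n^H$ and $\vb v_1,\dots,\vb v_{n-1}$ vanish. Call their remaining blocks $\vb y_j$ and $\vb z_j$. Then $\vb y_1=\vb c\,\Theta$, $\vb z_1\beta_1=\vb b\,\Theta$ and, with $\vb y_0=\vb z_0=0$,
\[
\vb y_{j+1}=\vb y_j\ms D\Theta-\alpha_j\vb y_j-\beta_j\vb y_{j-1},\qquad
\vb z_{j+1}\beta_{j+1}=\ms D\Theta\vb z_j-\vb z_j\alpha_j-\vb z_{j-1}.
\]
The first recurrence produces coefficients with $\vb y_j=\sum_{i<j}\ell_{j,i}\,\vb c\,\Theta(\ms D\Theta)^i$. They satisfy $\ell_{j,j-1}=1_\ast$ and $\ell_{j+1,j-1}=\ell_{j,j-2}-\alpha_j$, where $\ell_{j,-1}:=0$. By the second, $\vb z_j$ is a right combination of $\vb b,\dots,(\ms D\Theta)^{j-1}\vb b$, with the invertible last coefficient $\Theta\beta_1^{-1}\cdots\beta_j^{-1}$. So \eqref{eq:biorth} gives
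\begin{equation}\label{eq:orth}
\sum_{i<n}\ell_{n,i}\,\mu_{i+j}=0\qquad(0\leq j\leq n-2).
\end{equation}
For $n\leq M$ it follows that $\sum_i\ell_{n,i}\mu_{i+n-1}=G_n$, and
\[
\beta_n=\vb y_n\ms D\Theta\vb z_{n-1}=G_n\Theta\,\beta_1^{-1}\cdots\beta_{n-1}^{-1}.
\]
By induction, this proves invertibility, \eqref{eq:G}, and \eqref{eq:orth} for $n\leq M+1$.

Now fix $n\leq M$ and write $\ell_i=\ell_{n+1,i}$. When all $\vb f_k$ vanish, \eqref{eq:xi} and \eqref{eq:orth} give $\vb c\,\Theta\ms D\vb x_{n-1}=\sum_j\mu_{n+j}u_j=-\sum_{i<n}\ell_ig_i$. Thus
\[
\ell_{n-1}=-\vb c\,\Theta\ms D\ms X_n,\qquad \ell_{n-2}=-\vb c\,\Theta\ms D\ms X_n^-,
\]
and \eqref{eq:alpha} follows.

Let $n<M$, and let $\vb u$ be the last column of $\ms K_n^{-1}$. We evaluate $\sum_{i\leq n}\sum_{j<n}\ell_i\mu_{i+j+1}u_j$ in two ways. Summing over $i$ first gives $G_{n+1}G_n^{-1}=\beta_{n+1}$. Summing over $j$ first gives
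\[
\ell_{n-2}+\ell_{n-1}\vb c\,\Theta\ms D\ms X_n+\vb c\,\Theta\ms D\Theta\ms D\ms X_n
=\vb c\,\Theta\ms D\big((\Theta-\ms X_n\vb c\,\Theta)\ms D\ms X_n-\ms X_n^-\big).
\]
Finally, take $\vb x_{n-1}=\ms{Id}\,\Theta$ in \eqref{eq:Pn}, with all other unknowns zero. The only nonzero right-hand sides are $\vb f_{n-1}=\ms{Id}$ and $g_{n-1}=\vb c\,\Theta$. Hence $\ms{Id}\,\Theta=\ms Y_n+\ms X_n\vb c\,\Theta$, which gives \eqref{eq:beta}.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $\ms A$ be smooth and satisfy \eqref{eq:nobreak}. Put $d_0:=0$, $R_1:=N$ and
\[
R_n:=M+2d_{n-1}=(4n-5)(N-1)-2(n-1)^2\qquad(n\geq2).
\]
Then the $\alpha_n$ and $\beta_n$ have no Dirac terms, $\rk\alpha_0\leq1$, and for $1\leq n\leq M$
\[
\rk\alpha_n\leq M+d_n+d_{n-1},\qquad \rk\beta_n\leq R_n,\qquad \rk\beta_n^{\ast-1}\leq R_n-2 .
\]
In particular, all their kernels are smooth and separable.
\end{theorem}

\begin{proof}
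The bounds for $\alpha_n$ and $\beta_n$ follow from \eqref{eq:subadd}, applied to $\alpha_0=a\Theta$, $\beta_1=\vb c\,\Theta\vb b\,\Theta$, \eqref{eq:alpha} and \eqref{eq:beta}.

By \eqref{eq:Kinv}, the entry $(\ms K_n^{-1})_{j,n-1}$ has order at most $j+n$. So $\ms X_n$ has order at most $0$, and $\alpha_n$ has negative order. Also $G_n^{-1}$ has leading term $(\Delta_{n-1}/\Delta_n)\partial^{2n-1}$. By \eqref{eq:G}, the leading term of $\beta_n$ is
\begin{equation}\label{eq:lead}
\Delta_n\Delta_{n-2}\Delta_{n-1}^{-2}\;\Theta^2\qquad(\Delta_0=\Delta_{-1}:=1).
\end{equation}
We can therefore write $\beta_n=\ms C\Theta\ms B$ with inner dimension $\rk\beta_n$ and apply Lemma~\ref{lem:inv} with $\ms S=0$, $p_0=1$, $q_0=0$. It gives $\rk\beta_n^{-1}\leq\rk\beta_n-2$.
\end{proof}

\begin{example}\label{ex:three}
Let $N=3$, $\vb c=(t+\mathrm ip,\;q)$ and $\vb b=\vb c^H$, with $p,q$ real, $q\neq0$ and $p^2+q^2=1$. Then $\Delta_1=1+t^2$. The constraint $\vb c\,\vb x_0=0$ gives $\vb x_0=(q,\,-t-\mathrm ip)^Ty$, and $Z_1$ is described by $(1+t^2)y'=-(t-\mathrm ip)y$. Variation of constants yields $\beta_1^{\ast-1}=\delta'\ast\mu_0^{\ast-1}$ with
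\[
\mu_0^{\ast-1}=\frac{\delta'}{1+t'^2}-\frac{t'-\mathrm ip}{(1+t'^2)^2}\,\delta
+q^2\,\frac{e^{\mathrm ip(\arctan t'-\arctan t)}}{(1+t'^2)^{3/2}(1+t^2)^{3/2}}\,\Theta .
\]
The rank is $1=R_1-2$. The kernel is smooth for real times, but it branches at the complex zeros $\pm\mathrm i$ of $\Delta_1$.
\end{example}

\subsection{Polynomial matrices}\label{sec:poly}
From now on, $\ms A=\ms A_0+t\ms A_1+\dots+t^m\ms A_m$ and $h:=m+1$. We call $\ms A$ \emph{generic} if the entries of $\ms A_0,\dots,\ms A_m$ are algebraically independent over $\Q$. The interval $I$ is any one on which \eqref{eq:nobreak} holds.

Say that $\ms F$ is \emph{rational} if it has finite rank, its kernel is analytic on $I\times I$, and its expansion has coefficients in $\C(t)$. Sums, products and the inversion \eqref{eq:Kinv} preserve these properties. So $\ms K_n^{\pm1}$, $\ms P_n^{-1}$, $\alpha_n$ and $\beta_n^{\pm1}$ are rational. Let $\cS(\ms F)$ be the complex span of the columns of $\tilde{\ms F}(\cdot,t)$, $t\in I$. For rational $\ms F$ and any $t_0\in I$,
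\begin{equation}\label{eq:taylor}
\operatorname{rank}\big(\tilde{\ms F}^{(i,j)}(t_0,t_0)\big)_{i,j\geq0}=\rk\ms F=\dim\cS(\ms F).
\end{equation}
Indeed, each member is at most the next. By analyticity, $\cS(\ms F)$ is spanned by the columns of the $\tilde{\ms F}^{(0,j)}(\cdot,t_0)$, so the last member is at most the first.

All our lower bounds come from one family of monomial matrices. Put
\begin{equation}\label{eq:rn}
\rho_n:=\sum_{e=1}^n\min(M,he),\qquad r_n:=\rho_n+\rho_{n-1}-n^2 .
\end{equation}
Note that $r_n=d_n$ when $m\geq N-2$. For $1\leq\nu\leq M$, let $\epsilon_\nu\in\{0,\dots,m\}$ be the remainder of $\nu-1$ modulo $h$. Choose $2M$ numbers $\gamma_\nu,\lambda_\nu$ that are algebraically independent over $\Q$, and set
\begin{equation}\label{eq:monomial}
a=0,\qquad c_\nu=t^{\epsilon_\nu},\qquad b_\nu=\gamma_\nu t^{m-\epsilon_\nu},\qquad \ms D=t^m\diag(\lambda_\nu).
\end{equation}
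Then $\Delta_n$ is a nonzero multiple of $t^{mn^2}$, and we take $I=(0,\infty)$. We need an elementary fact about polynomials.

\begin{lemma}\label{lem:irred}
Let $1\leq n<M$ and $p=\sum_{|J|=n}p_J\prod_{\nu\in J}\gamma_\nu$, where $J\subset\{1,\dots,M\}$. If the $p_J$ are nonzero polynomials in other variables with no common factor, then $p$ is irreducible.
\end{lemma}

\begin{proof}
Let $p=fg$. Both factors are homogeneous in the $\gamma_\nu$, and no $\gamma_\nu$ occurs in both. Hence every $J$ contains the same number of indices occurring in $f$. Suppose that $\gamma_\nu$ occurs in $f$ and $\gamma_{\nu'}$ in $g$. Take a $J$ containing $\nu$ but not $\nu'$; exchanging the two changes that number, a contradiction. So one factor is free of the $\gamma_\nu$, and it divides every $p_J$.
\end{proof}

\begin{proposition}\label{prop:monomial}
For the matrix \eqref{eq:monomial} and $1\leq n\leq M$:
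\begin{enumerate}
\item[(a)] the monodromy of $Z_n$ around $t=0$ has at least $r_n$ eigenvalues different from $1$, counted with multiplicity;
\item[(b)] if $m\geq N-2$, then $\rk\beta_n=R_n$ and $\rk\beta_n^{-1}=R_n-2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\vartheta=t\partial$. The substitution $x_{k,\nu}=t^{kh-\epsilon_\nu}\xi_{k,\nu}$, $u_j=t^{-(j+1)h}\eta_j$ turns the homogeneous system \eqref{eq:Pn} into
\[
(\vartheta+kh-\epsilon_\nu)\xi_{k,\nu}=\lambda_\nu\xi_{k-1,\nu}+\gamma_\nu\eta_{-k},\qquad\sum_\nu\xi_{i,\nu}=0 .
\]
This has constant coefficients in $\log t$. Up to sign, its characteristic determinant is $\chi_n(s):=\kappa_n(s)\prod_{|k|<n}\omega(s+kh)$, where $\omega(s):=\prod_\nu(s-\epsilon_\nu)$ and
\[
\kappa_n:=\det(\kappa_{ij})_{0\leq i,j<n},\qquad
\kappa_{ij}(s):=\sum_\nu\frac{\gamma_\nu\lambda_\nu^{i+j}}{\prod_{k=-j}^{i}(s+kh-\epsilon_\nu)} .
\]
The monodromy eigenvalues are the numbers $e^{2\pi\mathrm is}$, where $s$ runs over the roots of $\chi_n$.

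View $\kappa_n$ as a polynomial in the $\gamma_\nu,\lambda_\nu$ over $\Q(s)$. By algebraic independence, its order at an integer is the least order of its coefficients there. For distinct $\nu_0,\dots,\nu_{n-1}$, the monomial $\prod_i\gamma_{\nu_i}\lambda_{\nu_i}^{2i}$ arises only by taking $\nu_0$ from the entry $(0,0)$, then $\nu_1$ from $(1,1)$, and so on. Its coefficient is
\begin{equation}\label{eq:coef}
\prod_{i=0}^{n-1}\ \prod_{|k|\leq i}(s+kh-\epsilon_{\nu_i})^{-1}.
\end{equation}
So $\kappa_n$ has no integer zero.

Let $M_e$ be the number of $\nu$ with $\epsilon_\nu=e$, and let $|k|<n$. Choose $\epsilon_{\nu_i}=e$ for as many $i\geq|k|$ as possible. Then \eqref{eq:coef} shows that $\kappa_n$ has a pole of order at least $\min(M_e,n-|k|)$ at $s=e-kh$. These points are distinct. As the $M_e$ differ by at most one, $\sum_e\min(M_e,l)=\min(M,hl)$ for every $l\geq 0$. Hence $\kappa_n$ has at least $\rho_n+\rho_{n-1}$ poles. Since $\kappa_n\sim\Delta_n(1)s^{-n^2}$ at infinity, it has at least $r_n$ zeros, none of them an integer.

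(b) Now $\deg\chi_n=d_n=r_n$, so $\chi_n$ has no integer root. The Cauchy--Binet formula gives $\chi_n=\sum_{|J|=n}p_J\prod_{\nu\in J}\gamma_\nu$, where $p_J$ involves only $s$ and the $\lambda_\nu$ with $\nu\in J$. By \eqref{eq:coef}, $p_J\neq0$. For $n<M$, a common factor of the $p_J$ lies in $\Q[s]$. By \eqref{eq:coef} its roots are integers, so it is constant. Thus $\chi_n$ is irreducible in $\Q[s,\gamma,\lambda]$ for $n<M$, by Lemma~\ref{lem:irred}. It has degree $n$ in $\gamma$, while $\chi_M$ is $\gamma_1\cdots\gamma_M$ times a polynomial free of $\gamma$. By Gauss's lemma, integer translates of $\chi_n$ and $\chi_{n'}$ have no common root when $n\neq n'$.

Since $(\vartheta-s)^{-1}=t^s\Theta\, t^{-s-1}$, every rational function $\phi(\vartheta)$ lies in our algebra, and $\phi(\vartheta)t^h=t^h\phi(\vartheta+h)$. The kernel of $(\vartheta-s)^{-k-1}$ is $t^{-1}(t'/t)^s\log^k(t'/t)/k!$. By partial fractions, $\rk\phi(\vartheta)$ is the number of finite poles of $\phi$, counted with multiplicity. We have
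\[
\mu_{i+j}=\sum_\nu\gamma_\nu\lambda_\nu^{i+j}\big((\vartheta-\epsilon_\nu)^{-1}t^h\big)^{i+j+1}=t^{ih}\kappa_{ij}(\vartheta)\,t^{(j+1)h},
\]
so $G_n=t^{(n-1)h}(\kappa_n/\kappa_{n-1})(\vartheta)\,t^{nh}$, with $\kappa_0:=1$. By \eqref{eq:G}, up to powers of $t$ on both sides, $\beta_n$ equals $\phi_n(\vartheta)$, where
\[
\phi_1=\frac{\chi_1(s)}{\omega(s)(s-h)},\qquad
\phi_{n+1}=\frac{\chi_{n+1}(s+h)\,\chi_{n-1}(s)\,\omega(s+(n-1)h)}{\chi_n(s+h)\,\chi_n(s)\,\omega(s+(n+1)h)} .
\]
For $n=1$, the last two factors of the numerator are omitted. There is no cancellation, by the preceding paragraph and because $0\leq\epsilon_\nu<h$. So $\phi_n$ has $R_n$ poles and $R_n-2$ zeros.
\end{proof}

\begin{theorem}\label{thm:sharp}
If $\ms A$ is generic of degree $m\geq N-2$, then $\rk\beta_n=R_n$ and $\rk\beta_n^{\ast-1}=R_n-2$ for $1\leq n\leq N-1$.
\end{theorem}

\begin{proof}
Regard the entries of the $\ms A_k$ as indeterminates. By \eqref{eq:lead}, the recurrences \eqref{eq:lanczos} can be run on expansions over the ring $\Q[\ms A_0,\dots,\ms A_m,t][(\Delta_1\cdots\Delta_M)^{-1}]$. The minors of the matrices \eqref{eq:taylor} for $\beta_n^{\pm1}$ are thus specializations of elements of this ring. A minor that is nonzero for \eqref{eq:monomial} is a nonzero function of $t$ for every generic $\ms A$. Now use Proposition~\ref{prop:monomial}(b) and Theorem~\ref{thm:rank}.
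\end{proof}

\begin{example}
For a constant matrix, each $\beta_n$ is a multiple of $\Theta^{\ast2}$, and its $\ast$-inverse has rank $0$. For a generic cubic $5\times5$ matrix, $\beta_1,\dots,\beta_4$ have ranks $5,10,20,26$, and their $\ast$-inverses have ranks $3,8,18,24$. By \eqref{eq:taylor}, the kernel of $\beta_4^{\ast-1}$ satisfies no homogeneous linear differential equation in $t'$ of order less than $24$ with coefficients depending on $t'$ alone.
\end{example}

\section{Differential Galois group of the $\ast$-inverses}\label{sec:galois}
A high order does not by itself make an equation hard, since the equation could factor. To settle this point, put
\[
E:=\sum_{n=0}^{M}\cS(\alpha_n)+\sum_{n=1}^{M}\big(\cS(\beta_n)+\cS(\beta_n^{-1})\big).
\]
Let $\mathbb L$ be the differential field generated by $E$ over $\C(t)$, inside the meromorphic functions on $I$.

We use the following standard facts \cite{vdPS}. Subquotients of a differential module correspond to subquotients of its solution space, viewed as a representation of the Galois group. Being regular singular at a point is inherited by subquotients, extensions and tensor constructions. The Galois group contains the monodromy group, and it is the Zariski closure of the latter if all singular points are regular (Schlesinger's theorem). By a \emph{factor} of a solution space we mean a composition factor. It is \emph{trivial} if the Galois group acts trivially on it.

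\subsection{Factors of a kernel}
For rational $\ms F$, let $\cM(\ms F)$ be the $\C(t)[\partial]$-module generated by the rows of $\tilde{\ms F}$, the operators acting on the variable $t'$. A row of analytic functions of $(t',t)$ vanishes exactly when all its $t$-derivatives vanish on the diagonal. So $\dim_{\C(t)}\cM(\ms F)$ is the common value in \eqref{eq:taylor}, and $\cS(\ms F)$ is the full solution space of $\cM(\ms F)$. In particular, $\mathbb L$ is a Picard--Vessiot extension of $\C(t)$.

\begin{lemma}\label{lem:factors}
Let $\ms A$ be a polynomial matrix satisfying \eqref{eq:nobreak}.
\begin{enumerate}
\item[(a)] For rational $\ms F_1,\ms F_2$, the factors of $\cS(\ms F_1+\ms F_2)$, and those of $\cS(\ms F_1\ms F_2)$, are among the factors of $\cS(\ms F_1)\oplus\cS(\ms F_2)$, counted with multiplicity.
\item[(b)] $Z_n$ and $\hat Z_n$ have the same nontrivial factors, and each is a factor of $\cS(\ms K_n^{-1})$.
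\item[(c)] Up to isomorphism, the nontrivial factors of $E$ are those of $\hat Z_1,\dots,\hat Z_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case of sums is clear. Let $L$ be a row of differential operators with polynomial coefficients that annihilates $\tilde{\ms F}_1$. Then $L\ms F_1$ is a row of differential operators with rational coefficients. So $L$ maps the kernel of $\ms F_1\ms F_2$ into $\cM(\ms F_2)$. These images generate a submodule of $\cM(\ms F_1\ms F_2)$ that lies in $\cM(\ms F_2)$, and the quotient by it is a quotient of $\cM(\ms F_1)$.

For the other parts, note that $\cS(\ms F)$ has the same factors, up to multiplicity, as the spaces of the entries of $\ms F$ taken together. Indeed, the space of each column embeds in the direct sum of the spaces of its entries, and it projects onto each of them. Note also that $\cS(\ms P_n^{-1})=Z_n$. One inclusion was seen in Lemma~\ref{lem:inv}. Conversely, if $L$ annihilates the kernel of $\ms P_n^{-1}$, then $Q=L\ms P_n^{-1}$ is a differential operator, so $L=Q\ms P_n$ annihilates $Z_n$.

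(b) The maps in \eqref{eq:seq1} and \eqref{eq:seq2} are differential operators over $\C(t)$, so they commute with the Galois group. This group acts trivially on polynomials, which gives the first claim. By block inversion, the entries of $\ms P_n^{-1}$ are sums of products of polynomials, $\Theta$ and entries of $\ms K_n^{-1}$. Since $\cS(\Theta)=\C$, the second claim follows from (a).

(c) By \eqref{eq:G}, $\beta_n^{-1}=\beta_{n-1}\cdots\beta_1\,\partial\,G_n^{-1}$. Together with \eqref{eq:alpha} and \eqref{eq:beta}, this expresses all $\alpha_n$ and $\beta_n^{\pm1}$ by polynomials, $\partial$, $\Theta$ and entries of the $\ms P_j^{-1}$. Conversely, block inversion expresses $\ms K_n^{-1}$ by the $\mu_k$ and the $G_j^{-1}=\Theta\beta_1^{-1}\cdots\beta_j^{-1}$. Apply (a) and (b).
\end{proof}

\subsection{Singular points}
By \eqref{eq:Shat}, the system $\vb\xi'=\hat{\ms S}_n\vb\xi$ is singular only at infinity and at the zeros of $\Delta_n$. We index its blocks by $|k|<n$, as in \eqref{eq:Pn}. When we regard $\Delta_n$ as a polynomial in the entries of a matrix, we write, for example, $\Delta_n(\ms A_m)$.

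\begin{proposition}\label{prop:infinity}
If $\Delta_n(\ms A_m)\neq0$, then $\hat{\ms S}_n$ is regular singular at infinity, with unipotent monodromy there.
\end{proposition}

\begin{proof}
By induction on $l$, block $k$ of $B_{j,l}$ has degree at most $m+h(k+j)-l$. Likewise, block $k'$ of $C_{i,l}$ has degree at most $m+h(i-k')-l$. The hypothesis gives $(\ms H_n^{-1})_{ji}=O(t^{-m(i+j+2)})$. Hence block $(k,k')$ of $\hat{\ms S}_n$ is $O(t^{h(k-k')-1})$, and the coefficient of this power depends only on $\ms A_m$. The substitution $\vb\xi_k=t^{hk}\vb\zeta_k$ gives
\[
\vb\zeta'=\big(\ms R/t+O(t^{-2})\big)\vb\zeta,
\]
where $\ms R$ depends only on $\ms A_m$. So infinity is a regular singular point, and the monodromy has the same eigenvalues as for the matrix $t^m\ms A_m$.

For that matrix, the homogeneous system \eqref{eq:Pn} has constant coefficients in the variable $t^h/h$. Its characteristic determinant is $\pm\Delta_n(\ms A_m)s^{d_n}$, so $Z_n$ consists of polynomials. By \eqref{eq:seq1} and \eqref{eq:seq2}, the monodromy of $\hat Z_n$ is unipotent.
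\end{proof}

The last step, $n=M$, splits in two. Let $\ms W$ have rows $\vb c\,\ms D^i$ and let $\ms V$ have columns $\ms D^j\vb b$, for $0\leq i,j<M$. Then $\ms H_M=\ms W\ms V$, so $\Delta_M=\Delta_+\Delta_-$ with $\Delta_+:=\det\ms W$ and $\Delta_-:=\det\ms V$. The blocks of $\hat{\ms B}$ with $k>0$ vanish, and its block $0$ is $\ms V$. The blocks of $\hat{\ms C}$ with $k<-1$ vanish, and its block $-1$ is $\ms W\ms D$. Thus block $(0,-1)$ of $\hat{\ms S}_M$ is $\ms D-\ms V\ms H_M^{-1}\ms W\ms D=0$, and $\hat{\ms S}_M$ is block triangular for the partition into $k<0$ and $k\geq0$. Call its diagonal blocks $\hat{\ms S}_-$ and $\hat{\ms S}_+$. The matrix $\ms H_M^{-1}$ enters the first only through $\ms H_M^{-1}\ms W=\ms V^{-1}$, and the second only through $\ms V\ms H_M^{-1}=\ms W^{-1}$.

We now have $N$ systems $\hat{\ms S}_\iota$, indexed by $\iota\in\{1,\dots,M-1,+,-\}$. The finite singular points of $\hat{\ms S}_\iota$ lie in the set $\Omega_\iota$ of complex roots of $\Delta_\iota(\ms A(t))$. The last step of the next proof is the incidence argument of Harris \cite{Har}.

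\begin{lemma}\label{lem:roots}
Let $\ms A$ be generic of degree $m\geq1$, and let $\Bbbk$ be the field generated over $\Q$ by the entries of $\ms A_0,\dots,\ms A_m$. The sets $\Omega_\iota$ are nonempty, pairwise disjoint and consist of simple roots. The group $\Gamma=\Gal(\bar\Bbbk/\Bbbk)$ acts doubly transitively on each of them.
\end{lemma}

\begin{proof}
We first show that each $\Delta_\iota$ is irreducible over $\C$, as a polynomial in $\vb c,\ms D,\vb b$. Let $n<M$. On the linear subspace $\ms D=\diag(\lambda_\nu)$, the Cauchy--Binet formula gives
\[
\Delta_n=\sum_{|J|=n}\ \prod_{\nu\in J}c_\nu b_\nu\prod_{\nu<\nu'\in J}(\lambda_\nu-\lambda_{\nu'})^2 .
\]
This is irreducible by Lemma~\ref{lem:irred}. As $\Delta_n$ is homogeneous, it is irreducible too.

Next, $\Delta_-$ vanishes exactly when $\ms D$ has a left eigenvector annihilating $\vb b$. This locus is the union of the $\GL_M$-conjugates of a linear space, so it is irreducible. Moreover $\Delta_-$ is not a proper power, because it has degree one in $b_1$ when $\ms D$ is diagonal. Transposition gives the same for $\Delta_+$. The $\Delta_\iota$ are pairwise non-proportional, since their bidegrees in $(\vb c,\vb b)$ differ.

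Replacing $\ms A_0$ by $\ms A(t)$ is a polynomial change of variables. So the $\Delta_\iota(\ms A(t))$ are non-proportional irreducible elements of $\Q[\ms A_0,\dots,\ms A_m,t]$, of degree at least $2$ in $t$. By Gauss's lemma they are irreducible and coprime in $\Bbbk[t]$. This proves the first claim.

Consider the variety of triples $(\ms A,t_1,t_2)$, with $\ms A$ any polynomial matrix of degree at most $m$, such that $t_1\neq t_2$ and $\Delta_\iota(\ms A(t_1))=\Delta_\iota(\ms A(t_2))=0$. By Lagrange interpolation, it is the product of $\{t_1\neq t_2\}$, two copies of $\{\Delta_\iota=0\}$ and an affine space. So it is irreducible, and its fibre over a generic $\ms A$ is a single $\Gamma$-orbit.
\end{proof}

A Volterra equation whose kernel has a simple zero along the diagonal behaves like a differential equation near a regular singular point. This classical idea is developed in \cite{FF}. Here we need the arithmetic of the exponents.

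\begin{proposition}\label{prop:one}
Let $\ms A$ be generic of degree $m\geq1$. The solution space of each $\hat{\ms S}_\iota$ has exactly one nontrivial factor $\cV_\iota$. The monodromy of $\cV_\iota$ around any $\tau\in\Omega_\iota$ is conjugate to $\diag(z,1,\dots,1)$, where $z$ is not a root of unity.
\end{proposition}

\begin{proof}
Put $n=\iota$, or $n=M$ if $\iota=\pm$. At $\tau\in\Omega_\iota$, the matrix $\hat{\ms S}_\iota$ has at most a simple pole. Its residue has rank at most one, because $\adj\ms H_n(\tau)$ does. The trace of the residue is
\[
\sigma(\tau)=-\frac{\tr\big(\adj\ms H_n\cdot\hat{\ms C}\hat{\ms B}\big)}{\Delta_n'}\,(\tau).
\]

We claim that $\sigma(\tau)\notin\Q$. Suppose that $\sigma(\tau)=\sigma_0\in\Q$. Then $\tr(\adj\ms H_n\cdot\hat{\ms C}\hat{\ms B})+\sigma_0\Delta_n'$ is divisible in $\Q[\ms A_0,\dots,\ms A_m,t]$ by the irreducible polynomial $\Delta_\iota(\ms A(t))$. So $\sigma=\sigma_0$ for every matrix of degree at most $m$, generic or not, at every root of $\Delta_\iota$ where $\Delta_n'\neq0$.

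We test this on a constant $\ms D=\diag(\lambda_\nu)$ with distinct entries. Then $\tilde\mu_k=\vb c(t')\ms D^k\vb b(t)(t'-t)^k/k!$, and \eqref{eq:markov} gives
\[
(\hat{\ms C}\hat{\ms B})_{ij}=(i+1)\,\vb c'\ms D^{i+j}\vb b-j\,\vb c\,\ms D^{i+j}\vb b' .
\]
Take $\vb b=(1,\dots,1)^T$ and $\vb c=(1,\dots,1,t,0,\dots,0)$, with $t$ in position $n$. Then $0$ is a simple root of $\Delta_n$, and it is a root of $\Delta_+$ if $n=M$. The null space of the symmetric matrix $\ms H_n(0)$ is spanned by the coefficient vector $\vb\phi$ of $\prod_{\nu<n}(z-\lambda_\nu)$. So $\adj\ms H_n(0)$ is a nonzero multiple of $\vb\phi\vb\phi^T$. Since $\Delta_n'=\tr(\adj\ms H_n\cdot\ms H_n')$ and $(\ms H_n')_{ij}=\lambda_n^{i+j}$, we find
\[
\sigma(0)=-1-\Lambda,\qquad \Lambda:=\sum_{\nu<n}\frac{\lambda_n}{\lambda_n-\lambda_\nu}.
\]
Exchanging $\vb b$ and $\vb c^T$ gives $\sigma(0)=\Lambda$, and $0$ is then a root of $\Delta_-$ if $n=M$. For $n\geq2$, the quantity $\Lambda$ is not constant. For $n=1$, we have found the two values $-1$ and $0$. This proves the claim.

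The residue at $\tau$ is therefore diagonalizable, and no two of its eigenvalues differ by a nonzero integer. Hence the local monodromy $T_\tau$ is conjugate to $\diag(e^{2\pi\mathrm i\sigma(\tau)},1,\dots,1)$. It acts nontrivially on exactly one factor of a given composition series. For one such factor, let $\Omega'$ be the set of $\tau$ that act nontrivially on it. By Proposition~\ref{prop:infinity}, the product of the $T_\tau$ in a suitable order is unipotent. Taking determinants on the factor and on the whole space gives
\begin{equation}\label{eq:fuchs}
\sum_{\tau\in\Omega'}\sigma(\tau)\in\mathbb Z,\qquad\sum_{\tau\in\Omega_\iota}\sigma(\tau)\in\mathbb Z .
\end{equation}

Consider the vectors $(a_\tau)\in\Q^{\Omega_\iota}$ with $\sum a_\tau\sigma(\tau)\in\Q$. They form a $\Gamma$-stable subspace, because $\sigma\in\Bbbk(t)$. This subspace contains the constant vectors by \eqref{eq:fuchs}, and it is proper by the claim. By double transitivity, $\Q^{\Omega_\iota}$ modulo the constants is irreducible. So the subspace consists of the constants only, and $\Omega'$ is either empty or all of $\Omega_\iota$. The second case occurs for exactly one factor. The other factors have trivial monodromy, so they are trivial by Schlesinger's theorem.
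\end{proof}

\subsection{Generic polynomial matrices}
It remains to find the dimension of each $\cV_\iota$ and the group acting on it. With $r_n$ as in \eqref{eq:rn}, put
\[
r_+=r_-:=r_M/2=\rho_M-M(M+1)/2 .
\]

\begin{proposition}\label{prop:dim}
If $\ms A$ is generic of degree $m\geq1$, then $\dim\cV_\iota=r_\iota$ for all $\iota$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Let $\Psi(t;z)=\sum_l\Psi_l(t)z^l$ solve $\Psi'=z\ms D\Psi$ with $\Psi(0;z)=\ms{Id}$, and write $\Psi^{-1}=\sum_l\bar\Psi_lz^l$. Both $\Psi_l$ and $\bar\Psi_l$ are polynomials of degree at most $lh$; we set them to $0$ for $l<0$. The kernel of $\Theta(\ms D\Theta)^l$ is the coefficient of $z^l$ in $\Psi(t';z)\Psi(t;z)^{-1}$. Hence
\begin{equation}\label{eq:levels}
(\tilde{\ms K}_n)_{ij}=\sum_{|k|<n}(\vb c\,\Psi_{i-k})(t')\;(\bar\Psi_{j+k}\vb b)(t).
\end{equation}
Each value of $k$ contributes a matrix kernel of rank at most $M$.

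For $l\leq n$, the $l$ terms with $k\geq n-l$ together have rank at most $\rho_l$. Indeed, their row $i$ has degree less than $(i-n+l+1)h$ in $t'$. So their columns lie in a space of dimension $h(1+\dots+l)$, which equals $\rho_l$ as long as $hl\leq M$. Each further term adds at most $M$. The same argument in the variable $t$ shows that the $l$ terms with $k\leq l-n$ have rank at most $\rho_l$. Thus $\rk\ms K_n\leq\rho_n+\rho_{n-1}$. Lemma~\ref{lem:inv} with $\ms S=0$ now gives $\rk\ms K_n^{-1}\leq r_n$. By Lemma~\ref{lem:factors}(b), $\dim\cV_n\leq r_n$ for $n<M$.

For $n=M$, let $\ms K_+$ have rows $\vb c\,\Theta(\ms D\Theta)^i$ and let $\ms K_-$ have columns $\Theta(\ms D\Theta)^j\vb b$, for $0\leq i,j<M$. Then $\ms K_M=\ms K_+\partial\,\ms K_-$. Row $i$ of $\tilde{\ms K}_+$ is $\sum_{k\geq0}(\vb c\,\Psi_{i-k})(t')\bar\Psi_k(t)$. The count above used only the factors depending on $t'$, so it gives $\rk\ms K_+\leq\rho_M$. Lemma~\ref{lem:inv} with $\ms H=\ms W$, $p_i=i$ and $q_j=0$ gives $\rk\ms K_+^{-1}\leq r_+$. Symmetrically, $\rk\ms K_-^{-1}\leq r_-$. Since $\ms K_M^{-1}=\ms K_-^{-1}\Theta\,\ms K_+^{-1}$, Lemma~\ref{lem:factors} shows that $\dim\cV_\pm\leq r_M/2$.

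\emph{Lower bound.} It suffices to show that the nontrivial factors of $\hat Z_n$ have total dimension at least $r_n$, for $1\leq n\leq M$. This total is the same for all generic matrices. Indeed, any generic matrix is carried to any other by an automorphism of the field $\C$. That automorphism extends to $\C(t)$, fixing $t$ and commuting with the derivation. It carries one system $\hat{\ms S}_n$ to the other, preserving composition series and trivial factors.

Generic matrices are dense, so we may take $\ms A$ as close as we wish to the matrix \eqref{eq:monomial}. For the latter, $\hat{\ms S}_n$ has no pole on the circle $|t|=1$. By Proposition~\ref{prop:monomial}(a), its monodromy along this circle has at least $r_n$ eigenvalues different from $1$. Both properties persist for nearby $\ms A$, by continuity. Trivial factors contribute only the eigenvalue $1$, and the bound follows.
\end{proof}

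\begin{theorem}\label{thm:galois}
Let $\ms A$ be a generic $N\times N$ polynomial matrix of degree $m\geq1$, with $N\geq3$. Let $\mathcal G=\Gal(\mathbb L/\C(t))$, and let $R_u(\mathcal G)$ be its unipotent radical. Then
\[
\mathcal G/R_u(\mathcal G)\;\cong\;\GL_{r_1}\times\dots\times\GL_{r_{N-2}}\times\GL_{r_{N-1}/2}\times\GL_{r_{N-1}/2},
\]
where
\[
r_n=\sum_{|k|<n}\min\big\{N-1,\ (m+1)(n-|k|)\big\}-n^2 .
\]
In particular, $r_n=(2n-1)(N-1)-n^2$ if $m\geq N-2$, and $r_n=mn^2$ if $N>(m+1)n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:factors}(c) and Proposition~\ref{prop:one}, the nontrivial factors of $E$ are the $\cV_\iota$. The group $\mathcal G$ acts faithfully on $E$, so the kernel of $\mathcal G\to\prod_\iota\GL(\cV_\iota)$ is unipotent. The target is reductive. In view of Proposition~\ref{prop:dim}, it remains to prove that this map is onto.

The sets $\Omega_\iota$ are disjoint, so a loop around $\tau\in\Omega_\iota$ acts trivially on $\cV_{\iota'}$ for $\iota'\neq\iota$. It is thus enough to show that the $T_\tau$, $\tau\in\Omega_\iota$, generate a Zariski dense subgroup of $\GL(\cV_\iota)$. The closure of this subgroup acts irreducibly, by Schlesinger's theorem. It is connected, because the powers of each $T_\tau$ are dense in a torus conjugate to $\{\diag(z,1,\dots,1)\}$. So its Lie algebra $\mathfrak g$ acts irreducibly and contains a projection $\Pi$ of rank one.

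That $\mathfrak g=\mathfrak{gl}(\cV_\iota)$ is now a known criterion, essentially due to Kostant; see \cite[Chapter~1]{Katz}. We recall the argument. Write $\cV_\iota=\C\vb e\oplus\ker\Pi$ with $\Pi\vb e=\vb e$. Let $\mathfrak g=\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1$ be the eigenspace decomposition for $\operatorname{ad}\Pi$. The subspace $\C\vb e+\mathfrak g_{-1}\vb e$ is $\mathfrak g$-stable, so $\mathfrak g_{-1}=\operatorname{Hom}(\C\vb e,\ker\Pi)$. Dually, $\mathfrak g_1=\operatorname{Hom}(\ker\Pi,\C\vb e)$. These two spaces and $\Pi$ generate $\mathfrak{gl}(\cV_\iota)$.
\end{proof}

\begin{corollary}\label{cor:quad}
Let $\ms A$ be generic of degree $m\geq1$. If $N=3$, then $\mathbb L$ is a Liouvillian extension of $\C(t)$. If $N\geq4$, it is not. Moreover, $\mathbb L$ then lies in no tower over $\C(t)$ made of finite Galois extensions and Picard--Vessiot extensions for equations of order less than $r_{N-2}$. For $m\geq N-2$, this order is $N^2-3N+1$.
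\end{corollary}

\begin{proof}
A Picard--Vessiot extension is Liouvillian exactly when the identity component of its group is solvable \cite{vdPS}. For $N=3$ all $r_\iota$ equal $1$, so $\mathcal G$ is solvable.

Let $N\geq4$ and $r=r_{N-2}$. Since $\min(M,he)\geq e+1$ for $1\le e<M$, we have $r\geq2N-5\geq3$. So $\mathbb L$ is not Liouvillian. Let $\mathbb L'\subset\mathbb L$ be the subfield with group $\GL_r$, and let $\C(t)=F_0\subset F_1\subset\cdots$ be a tower as in the statement. Each group $\Gal(\mathbb L'F_{i+1}/F_{i+1})$ is normal in $\Gal(\mathbb L'F_i/F_i)$. The quotient is also a quotient of $\Gal(F_{i+1}/F_i)$, so its dimension is at most $(r-1)^2<\dim\operatorname{SL}_r$. By induction, all these groups contain $\operatorname{SL}_r$. Hence $\mathbb L'\not\subset F_i$ for every $i$.
\end{proof}

\begin{remark}
When $m\geq N-2$, the obstruction is already present in the tridiagonal matrix. For $1\leq n\leq N-2$, the space $Z_n=\cV_n$ is then irreducible. By \eqref{eq:beta}, Lemma~\ref{lem:factors}(a) and Theorem~\ref{thm:sharp}, the factors of $\cS(\beta_{n+1})$ are two copies of $Z_n$ and $N-1$ trivial ones.
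\end{remark}

\begin{remark}
A nonzero complex polynomial vanishes only on a null set of any real form of its domain. So almost every choice of complex, real, Hermitian or skew-Hermitian coefficients $\ms A_0,\dots,\ms A_m$ is generic. In the last two cases, $\Delta_n$ is a Gram determinant up to sign, and a real root would be multiple. By Lemma~\ref{lem:roots} there is none, so we may take $I=\mathbb R$.
\end{remark}

\begin{example}
Take a multistate Landau--Zener model, in which $\ms A=\ms A_0+t\ms A_1$ is skew-Hermitian. For almost all such models, $\mathcal G/R_u(\mathcal G)$ is
\begin{align*}
&\GL_1\times\GL_3\times\GL_2\times\GL_2&&(N=4),\\
&\GL_1\times\GL_4\times\GL_7\times\GL_4\times\GL_4&&(N=5).
\end{align*}
So tridiagonalizing five coupled equations with linear coefficients already requires an equation of order seven. For $N=5$ and generic $\ms A$ of degree $m\geq3$, the quotient is $\GL_3\times\GL_8\times\GL_{11}\times\GL_6\times\GL_6$.
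\end{example}

\section{Relation to the Galois group of the time-ordered exponential}\label{sec:relation}
One could hope that $\mathbb L$ is large because it contains part of the solution of \eqref{eq:system}. Let $\mathbb U$ be the Picard--Vessiot field of that system, generated over $\C(t)$ by the entries of $\ms U(\cdot,0)$. The next result does not require $\ms A$ to be generic.

\begin{theorem}\label{thm:indep}
Let $\ms A$ be a polynomial matrix of degree $m$ with $\Delta_n(\ms A_m)\neq0$ for $1\leq n\leq N-1$. Then $\mathbb L\cap\mathbb U=\C(t)$, and
\[
\Gal(\mathbb L\mathbb U/\mathbb L)\cong\Gal(\mathbb U/\C(t)).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:factors}(c) and Proposition~\ref{prop:infinity}, all factors of $E$ are regular singular at infinity. So is $E$, and hence so is every equation over $\C(t)$ with a full set of solutions in $\mathbb L$.

The field $\mathbb L\cap\mathbb U$ is stable under $\Gal(\mathbb L\mathbb U/\C(t))$. It is therefore a Picard--Vessiot extension, generated by the solutions of one such equation. These solutions lie in $\mathbb U$, which is generated by entire functions, so they are meromorphic on $\C$. They have finitely many poles and moderate growth at infinity, so they are rational. Thus $\mathbb L\cap\mathbb U=\C(t)$. Finally, restriction identifies $\Gal(\mathbb L\mathbb U/\mathbb L)$ with $\Gal(\mathbb U/\mathbb L\cap\mathbb U)$.
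\end{proof}

\begin{example}
The hypothesis on $\ms A_m$ cannot be dropped. On $I=(0,\infty)$, let
\[
\ms A=\begin{bmatrix}0&1&-t\\1+t&1&0\\1&0&0\end{bmatrix}.
\]
Then $\Delta_1=1$ and $\Delta_2=-t(1+t)$, so \eqref{eq:nobreak} holds, but $\Delta_1(\ms A_1)=0$. Here $\tilde\mu_0=1-(t'-t)$, which gives $\beta_1=\Theta^{\ast2}-\Theta^{\ast3}$ and
\[
\beta_1^{\ast-1}=\delta''+\delta'+\delta+e^{t'-t}\,\Theta .
\]
Since $\tr\ms A=1$, we have $\det\ms U(t,0)=e^t$. So $e^t\in\mathbb L\cap\mathbb U$.
\end{example}

\section{Conclusion}
When the ordinary Lanczos process breaks down at no time, the $\ast$-Lanczos coefficients are separable, as assumed in \cite{GP2}. The nested $\ast$-inversions up to step $n$ can be replaced by the single system \eqref{eq:Pn}, and $O(nN)$ terms suffice to write the coefficients of that step.

For generic polynomial matrices of positive degree and size $N\geq4$, these systems cannot all be solved by quadratures. If the degree is at least $N-2$, one of them has the full group $\GL_{N^2-3N+1}$, whereas the group of the original problem lies in $\GL_N$. For the same generic matrices, their solutions branch at the complex times where the ordinary Lanczos process breaks down, and adjoining them does not reduce the Galois group of $\ms U$. These statements concern the exact algorithm and not its discretizations.

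We have not determined the unipotent radical of $\mathcal G$, the exact ranks of the $\alpha_n$, or the exact ranks of the $\beta_n$ for $m<N-2$. Real symmetric matrices are not generic in our sense, and their Galois groups remain to be found.

\end{document}
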